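# A 27/19-Approximation Algorithm for Weighted Partial Latin Square Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes, Regis, and Shmoys showed that randomized rounding of an optimal LP solution gives an $e/(e-1)$-approximation for the Partial Latin Square Extension (PLSE) problem. We prove that if the solution is a vertex of the assignment relaxation, then the worst-case ratio of the same algorithm, counting added cells, is exactly $27/19$. A variant achieves $27/19$ for arbitrary nonnegative weights, which raises the best known guarantee for the weighted problem from $0.669$ to $19/27>0.703$. Consequently, every nonnegative three-dimensional array with line sums at most 1, when scaled by $19/27$, is a convex combination of partial latin squares. In dimension $d$, the best such scaling factor is $\Theta((\log d)/d)$.

**Keywords:** Latin square, planar three-index assignment, randomized rounding, integrality gap.

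## 1 Problem statement.

A *partial latin square* (PLS) of order $n$ assigns colors from $[n]=\{1,\ldots,n\}$ to some cells of an $n\times n$ array, with no color repeated in a row or a column. In the *weighted PLSE problem* we are given a PLS $\Pi$ and a weight $w_{ijk}\ge 0$ for placing color $k$ in cell $(i,j)$. We seek a PLS of maximum weight that extends $\Pi$; it need not be complete. In the *unweighted* problem we count the added cells. When $\Pi$ is empty, the weighted problem is the packing form of the maximum planar three-index assignment problem.

For the unweighted problem, Kumar, Russell, and Sundaram [12] gave a 2-approximation algorithm. Gomes, Regis, and Shmoys [7] obtained $e/(e-1)\approx1.582$ by drawing one random matching per color from an LP solution, and asked for better bounds from their relaxation. Local search later gave $3/2+\varepsilon$ [9] and then, through 3-set packing, $4/3+\varepsilon$ [4, 6]. These two bounds are for unit weights, and they compare the output with the integer optimum, not the LP value. With weights, a recent algorithm for 3-set packing gives $3/2+\varepsilon$ [14]. The best previous result we know is that of Katz-Rogozhnikov and Sviridenko [10], whose LP rounding for planar three-index assignment has guarantee $0.669$, a ratio of about $1.495$. We know of no better bound on the integrality gap, even for unit weights.

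The analysis in [7] applies to any optimal LP solution. We ask what the ratio of that algorithm is when the solution is a *vertex*, as it is when the simplex method produces it. For the unweighted problem, we show that the answer is exactly $27/19\approx1.421$. With weights, choosing a vertex is not enough. However, if rows, columns, and colors each take a turn in the role of the colors, then the best of the three outcomes again has ratio at most $27/19$.

This improves the ratio for the weighted problem and the integrality gap bound for both problems. For unit weights, local search still has the better approximation ratio. Our result is also an approximate Birkhoff–von Neumann theorem in three dimensions, and we determine the order of the best constant in higher dimensions.

The sparsity of vertices is a familiar tool for hypergraph matching; see Füredi [5] and Chan and Lau [2]. The new ingredient here is an inequality (Lemma 3) that turns this sparsity into a gain for randomized rounding, whatever the weights.

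## 2 Vertices of the assignment relaxation.

We identify an entry of a PLS with a triple $t=(i,j,k)\in[n]^3$. A *line* is a set of triples obtained by fixing two indices, and a *plane* is obtained by fixing one. A line has *direction* $r$ if its $r$th index varies, so the lines of direction 3 are the cells. A PLS is then a set of triples that meets each line at most once. Let

$$P=\Big\{x\in\mathbb{R}^{[n]^3} : x\ge0,\ \ \sum_{t\in\ell}x_t\le1\ \text{ for each line }\ell\Big\}.$$

The *assignment LP relaxation* is

$$\max\ w\cdot x\qquad\text{subject to}\qquad x\in P,\qquad x_t=1\ \text{ for each }t\in\Pi .$$

It is equivalent to the packing relaxation of [7]. Its feasible region is a face of $P$, so its vertices are vertices of $P$. An optimal vertex can be found in polynomial time.

Call a line *tight* if its sum is 1. We use the standard criterion that $x\in P$ is a vertex if and only if no nonzero real array, supported within the support of $x$, sums to zero on every tight line.

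Throughout, let $\psi(a)=\min\{a,1/7\}$, and take an empty maximum to be 0.

**Lemma 1.** Let $x$ be a vertex of $P$, and let $H$ be any subset of its support. Then at least $|H|$ tight lines meet $H$, and

$$\sum_{t\in H}\psi(x_t)\ \le\ \sum_{\ell}\ \max_{t\in\ell\cap H}\psi(x_t), \tag{1}$$

where $\ell$ ranges over the lines of all three directions.

**Proof.** If fewer than $|H|$ tight lines met $H$, then some nonzero array supported on $H$ would sum to zero on all tight lines, contrary to the criterion. Now apply this fact to $\{t\in H:x_t>a\}$. The size of this set is at most the number of lines with $\max_{t\in\ell\cap H}x_t>a$. Integrating over $a\in[0,1/7]$ gives (1). $\square$

## 3 Rounding a vertex.

We first recall the rounding of [7]. Let $x$ be feasible for the relaxation. For each color $k$, the matrix $(x_{ijk})_{i,j}$ has row and column sums at most 1. By the Birkhoff–von Neumann theorem, it is a convex combination of matchings. Draw one matching per color, independently, according to these combinations. In each cell that receives several colors, keep one of largest weight.

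The result is a PLS. It extends $\Pi$, since a triple of value 1 is always drawn and has no competitor.

We call this *rounding in direction 3*, because conflicts are resolved on the lines of that direction. Permuting the indices defines rounding in directions 1 and 2. Let $E_r(x)$ be the expected weight obtained in direction $r$, and put

$$p(\ell,H)=1-\prod_{t\in\ell\cap H}(1-x_t),\qquad H_\theta=\{t: x_t>0,\ w_t>\theta\}.$$

When we round in direction $r$, the triples on a line $\ell$ of that direction are drawn independently. The weight kept on $\ell$ therefore exceeds $\theta$ with probability $p(\ell,H_\theta)$, and so

$$E_r(x)=\int_0^\infty\sum_{\ell\text{ of direction }r}p(\ell,H_\theta)\,d\theta. \tag{2}$$

Both theorems of this section use the following estimate.

**Lemma 2.** For $m\in\{1,\ldots,6\}$ and $0\le s\le1$,

$$g_m(s):=\Big(\frac{m-1+s}{m}\Big)^m e^{-s}\ \le\ \frac{44+4m}{189}+\frac{4s}{27}.$$

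**Proof.** For $0<s\le1$ we have

$$g_m'(s)=g_m(s)\,\frac{1-s}{m-1+s},\qquad g_m''(s)=g_m(s)\,\frac{(1-s)^2-m}{(m-1+s)^2}\le0 .$$

Thus $g_m$ lies below its tangents on $[0,1]$. For each $m$, the table gives a tangent with slope at most $4/27=0.148\ldots$ and intercept at most $(44+4m)/189$.

| $m$ | tangent at | slope | intercept | $(44+4m)/189$ |
|---|---|---|---|---|
| 1 | $5/7$ | $<0.140$ | $<0.250$ | $>0.253$ |
| 2 | $2/5$ | $<0.141$ | $<0.273$ | $>0.275$ |
| 3 | $0$ | $4/27$ | $8/27$ | $8/27$ |
| 4 | $0$ | $<0.106$ | $<0.3165$ | $>0.3174$ |
| 5 | $0$ | $<0.082$ | $<0.328$ | $>0.338$ |
| 6 | $0$ | $<0.067$ | $<0.335$ | $>0.359$ |

This proves the lemma. $\square$

For unit weights, the algorithm needs no modification.

**Theorem 1.** Let $x$ be an optimal vertex of the relaxation of an unweighted instance. The expected number of cells added by rounding in direction 3 is at least $19/27$ times the LP value $\sum_{t\notin\Pi}x_t$.

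**Proof.** Let $H$ be the support of $x$ with $\Pi$ removed, and let $X=\sum_{t\in H}x_t$. A line that meets $H$ contains no triple of $\Pi$, and each triple lies on three lines. Hence at most $3X$ tight lines meet $H$, and Lemma 1 gives $|H|\le3X$.

For every $m\ge1$ we have $(1-1/m)^m\le(44+4m)/189$. This is Lemma 2 at $s=0$ when $m\le6$, and it follows from $1/e<72/189$ when $m\ge7$.

Suppose that a cell $\ell$ contains $m\ge1$ triples of $H$, of total value $z\le 1$. By the AM–GM inequality and concavity in $z$,

$$p(\ell,H)\ \ge\ 1-\Big(1-\frac zm\Big)^m\ \ge\ z\Big[1-\Big(1-\frac1m\Big)^m\Big]\ \ge\ \frac{19}{27}z+\frac4{189}(3z-m).$$

The sum over all cells is therefore at least $\frac{19}{27}X+\frac4{189}(3X-|H|)\ge\frac{19}{27}X$. $\square$

With weights, we must bound the integrand of (2) for each set $H_\theta$. Such a set may consist of many triples of tiny value, whose lines are made tight by triples of lower weight. The count just used then fails. We use (1) in its place, together with the next inequality.

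**Lemma 3.** If $a_1,\ldots,a_h$ are positive and have sum at most 1, then

$$1-\prod_i(1-a_i)\ \ge\ \frac{19}{27}\sum_i a_i+\frac4{27}\Big(3\max_i\psi(a_i)-\sum_i\psi(a_i)\Big). \tag{3}$$

**Proof.** We first observe that

$$1-(1-a)e^{-s}\ \ge\ a+\frac{5s}9\qquad\text{for }0\le a\le\tfrac17,\ \ 0\le s\le1-a. \tag{4}$$

Indeed, the left side minus the right side is concave in $s$ and vanishes at $s=0$. At $s=1-a$ it equals $(1-a)(4/9-e^{-(1-a)})$, which is positive because $e^{-6/7}<0.425$.

Suppose that no $a_i$ exceeds $1/7$. Let $a$ be the largest of them and let $s$ be the sum of the others. The right side of (3) is $a+5s/9$, and the left side is at least $1-(1-a)e^{-s}$. So (4) applies.

Otherwise, let $m\in\{1,\ldots,6\}$ be the number of the $a_i$ that exceed $1/7$. Let $b$ be their sum, and let $s$ be the sum of the rest. By the AM–GM inequality, it suffices to show that

$$1-\Big(1-\frac bm\Big)^me^{-s}\ \ge\ \frac{19b}{27}+\frac{5s}9+\frac{4(3-m)}{189}\qquad\text{for }\frac m7\le b\le1-s. \tag{5}$$

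The left side is concave in $b$, so we need only check the two endpoints. At $b=1-s$, inequality (5) is exactly Lemma 2. At $b=m/7$, put $s'=s+(m-1)/7\le6/7$. The right side of (5) equals $1/7+5s'/9$, and the left side is at least $1-\frac67e^{-s'}$. So (4) applies again. $\square$

**Theorem 2.** For every vertex $x$ of $P$ and all weights $w\ge0$,

$$\frac{E_1(x)+E_2(x)+E_3(x)}3\ \ge\ \frac{19}{27}\,w\cdot x .$$

**Proof.** Let $H$ be a subset of the support of $x$. Apply Lemma 3 to the values on $\ell\cap H$, and sum over the lines of all three directions. Each triple is counted three times, so

$$\sum_\ell p(\ell,H)\ \ge\ 3\cdot\frac{19}{27}\sum_{t\in H}x_t+\frac49\Big(\sum_\ell\max_{t\in\ell\cap H}\psi(x_t)-\sum_{t\in H}\psi(x_t)\Big).$$

The last term is nonnegative by (1). Now take $H=H_\theta$ and integrate over $\theta$. By (2), the left side becomes $E_1(x)+E_2(x)+E_3(x)$, while $\int_0^\infty\sum_{t\in H_\theta}x_t\,d\theta=w\cdot x$. $\square$

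## 4 A deterministic algorithm and a decomposition theorem.

As in [7], conditional expectations remove the randomness. Order each line by nonincreasing weight, and write $t'\prec t$ if $t'$ comes first. Then $E_r$ is the polynomial

$$E_r(y)=\sum_{\ell\text{ of direction }r}\ \sum_{t\in\ell}w_t\,y_t\prod_{t'\in\ell,\ t'\prec t}(1-y_{t'}),$$

which we may evaluate at any array $y$ with entries in $[0,1]$.

**Input:** A PLS $\Pi$ and nonnegative rational weights $w$.

**Output:** An extension of $\Pi$.

(1) Find an optimal vertex $x$ of the assignment LP relaxation.

(2) For $r=1,2,3$:

- (2a) Set $y\leftarrow x$.
- (2b) Take in turn each plane on which the $r$th index is fixed. Replace $y$ on this plane by the incidence vector of a matching that maximizes $E_r(y)$. The matching must lie in the support of $x$ and contain the triples of $\Pi$ in the plane.
- (2c) On each line of direction $r$ that contains a triple with $y_t=1$, keep a heaviest such triple.

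(3) Return the heaviest of the three resulting extensions.

**Theorem 3.** This algorithm runs in polynomial time and returns an extension of weight at least $19/27$ times the LP value.

**Proof.** A line of direction $r$ meets each plane of step (2b) in one triple. Hence $E_r$ is affine in the entries of that plane, and each replacement is a maximum-weight bipartite matching problem. Its coefficients have polynomial size, because every entry of $y$ is 0, 1, or an entry of $x$.

The entries being replaced form a convex combination of the permitted matchings, so $E_r(y)$ never decreases. At the end, $E_r(y)$ is the weight kept in step (2c). The result follows from Theorem 2. $\square$

**Theorem 4.** For every $n$ and every $x\in P$, the array $\frac{19}{27}x$ is a convex combination of incidence vectors of partial latin squares. The factor $19/27$ cannot be replaced by any number larger than $5/6$.

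**Proof.** If $\frac{19}{27}x$ were outside the convex hull, then some $w$ would satisfy $\frac{19}{27}w\cdot x>w(I)$ for every PLS $I$. Subsets of a PLS are again partial latin squares, so this remains true when the negative weights are replaced by 0. That contradicts Theorem 3 with $\Pi$ empty.

For the second statement we use a known half-integral array of order 3 (see [13]). Give weight 3 to the triples $222$, $233$, $323$, $332$. Give weight 2 to the twelve triples with exactly one index equal to 1, and weight 0 to the rest. The array with value $1/2$ on these sixteen triples lies in $P$ and has weight 18.

The triples of weight 2 form three $2\times2$ blocks, and in each block the four triples of weight 3 exclude four different positions. Any two triples of weight 3 agree in one index, so together they exclude a whole row or column in two of the blocks. A PLS with $0,1,2,3,4$ triples of weight 3 therefore has at most $6,6,4,3,0$ triples of weight 2, respectively. Its weight is at most 15. $\square$

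## 5 A tight example for randomized rounding.

We now show that the constant in Theorems 1 and 2 is best possible. We need a vertex in which almost every fractional entry is $1/3$. Call $x\in P$ *saturated* if each of its line sums is 0 or 1. The first lemma is Colbourn's embedding argument [3], which we include for completeness.

**Lemma 4.** If $x$ is saturated and has order $n$, then there is a PLS of order $2n$ that meets every line except the tight lines of $x$.

**Proof.** In any plane, the two directions contain equally many tight lines, since both numbers equal the sum of $x$ over the plane.

Fill the upper left $n\times n$ block with a latin square on the colors $n+1,\ldots,2n$, and erase the tight cells. Join each row $i\le n$ to each color $k$ that is absent from it and for which the line $(i,\cdot,k)$ is not tight. Rows have degree $n$ and colors have degree at most $n$. By König's edge-coloring theorem, this graph splits into $n$ matchings that each cover all $n$ rows. Use them as the upper halves of columns $n+1,\ldots,2n$.

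Next, join each column $j\le2n$ to each color $k$ that is absent from it and for which $(\cdot,j,k)$ is not tight. By the first observation, this graph is $n$-regular. Split it into $n$ perfect matchings, and use them as the last $n$ rows. $\square$

**Lemma 5.** There is a vertex $v$ of $P$, of order 10, in which every line is tight and $v_{211}=2/3$.

**Proof.** In an array of order 5, give the triples

$$111,\ 211,\ 214,\ 224,\ 124,\ 122,\ 112,\ 312,\ 315,\ 335,\ 135,\ 133,\ 113$$

the values $1/3,2/3,1/3,\ldots,1/3$ alternately, and put 0 elsewhere. Exactly thirteen lines contain more than one of these triples: twelve contain a consecutive pair, and one contains $111$, $112$, $113$. These lines are tight, and their equations determine the thirteen values.

Extend the array to order 10 as follows, calling the indices $6,\ldots,10$ new.

- An entry with one new index is $(1-z)/5$, where $z$ is the old sum on the line given by its two old indices.
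- An entry with two new indices is $z/25$, where $z$ is the old sum on the plane given by its old index.
- An entry with three new indices is $(1-z/25)/5$, where $z$ is the sum of the old array.

All entries are nonnegative, and every line sum is now 1. Write this array as a convex combination of vertices of $P$, and let $v$ be one with positive coefficient. Every line is tight in $v$, and $v$ vanishes wherever the array does. Hence $v$ satisfies the same thirteen equations. $\square$

**Theorem 5.** For every $\varepsilon>0$ there is an unweighted instance, and an optimal vertex of its relaxation, for which randomized rounding in each direction adds in expectation at most $19/27+\varepsilon$ times the optimal number of cells.

**Proof.** We first build a saturated array with entries $1/3$ and few degrees of freedom. We then remove these degrees of freedom with copies of $v$.

Let $\Gamma=\langle\alpha\rangle*\langle\beta\rangle*\langle\gamma\rangle$ be the free product of three groups of order 3. A reduced word of length $h$ is a product of $h$ nonidentity elements of the factors, with consecutive elements from different factors. For $h\ge1$ there are $6\cdot4^{h-1}$ such words.

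Fix an integer $R\ge1$. Let $K$ be the intersection of the kernels of all homomorphisms from $\Gamma$ to the symmetric group $S_M$, and let $Q=\Gamma/K$. Then $Q$ is finite, and every endomorphism of $\Gamma$ induces one of $Q$. Free products of finite groups are residually finite [8]. We may therefore choose $M\ge3$ so that the reduced words of length at most $R$ are distinct in $Q$.

In $Q$ we have $\langle\alpha,\beta\rangle\cap\langle\alpha,\gamma\rangle=\langle\alpha\rangle$. Indeed, the endomorphism that kills $\beta$ and fixes $\alpha,\gamma$ is the identity on $\langle\alpha,\gamma\rangle$ and maps $\langle\alpha,\beta\rangle$ into $\langle\alpha\rangle$. The same holds with the generators permuted. Identify $q\in Q$ with the triple of cosets

$$\big(q\langle\beta,\gamma\rangle,\ q\langle\alpha,\gamma\rangle,\ q\langle\alpha,\beta\rangle\big).$$

These triples are distinct, and the nonempty intersections of lines with $Q$ are exactly the left cosets of $\langle\alpha\rangle$, $\langle\beta\rangle$, and $\langle\gamma\rangle$. Hence the array with value $1/3$ on $Q$ is saturated. The kernel of the homomorphism $Q\to\mathbb Z_3$ that sends each generator to 1 is a PLS $I$ with $|Q|/3$ triples.

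Let $Z$ be the space of real functions on $Q$ that sum to zero on every line. Fix $f\in Z$ and $q\in Q$, and let $\sigma_h$ be the sum of $f(qu)$ over the reduced words $u$ of length $h$. The line equations give $\sigma_1=-3f(q)$ and $\sigma_{h+1}=-2\sigma_h$. By the Cauchy–Schwarz inequality,

$$\|f\|^2\ \ge\ \sum_{h=1}^R\frac{\sigma_h^2}{6\cdot4^{h-1}}\ =\ \frac{3R}2f(q)^2 .$$

Take $f$ to be the orthogonal projection onto $Z$ of the unit vector at $q$, so that $\|f\|^2=f(q)$. We see that every diagonal entry of the projection matrix is at most $1/R$. Taking the trace gives $\dim Z\le|Q|/R$. Hence there is a set $B\subseteq Q$ with $|B|\le|Q|/R$ such that no nonzero member of $Z$ vanishes on all of $B$.

For each $q\in B$, attach a copy of $v$. Identify the three indices of its triple $211$ with those of $q$, and use fresh indices otherwise. Set the entry at $q$ to 0, keep all other entries, and call the result $x$. Each line through $q$ loses $1/3$ at $q$ and gains $1/3$ from the copy. Thus $x$ is saturated, and every line that meets $Q$ is still tight.

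We claim that $x$ is a vertex. Let $f$ be supported within the support of $x$ and have all line sums zero. Consider the restriction of $f$ to the copy at $q$. It sums to zero on each line that avoids $q$. Summing it over a plane through $q$ in two ways shows that its sums on the three lines through $q$ have a common value $\tau$.

Placing $-\tau$ at $q$ now gives an array on the support of $v$ with all line sums zero. Since $v$ is a vertex, this array vanishes. So $f$ vanishes on every copy, which makes it a member of $Z$ that vanishes on $B$. Hence $f=0$, proving the claim.

Let $\Pi$ be the PLS that Lemma 4 provides for $x$. Adding the incidence vector of $\Pi$ to $x$ gives a vertex in which every line is tight, so this vertex is optimal. The set $I$ can be added to $\Pi$, so the integer optimum is at least $|Q|/3$.

In each direction, at most $|Q|/3$ lines meet $Q$ but avoid $B$, and each contributes $1-(2/3)^3=19/27$ to the expectation. At most $100|B|$ other lines of that direction contribute. The expected number of added cells is therefore at most

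$$\Big(\frac{19}{27}+\frac{300}R\Big)\frac{|Q|}3 ,$$

and we take $R\ge300/\varepsilon$. $\square$

The chain in Lemma 5 also shows why one fixed direction does not suffice with weights. Continuing its pattern with fresh indices, and with values $1/h$ and $1-1/h$, gives a vertex with $h$ entries equal to $1/h$ in one cell. If these entries have weight 1 and all others have weight 0, then this vertex is optimal, but $E_3=1-(1-1/h)^h$, which tends to $1-1/e$.

## 6 Higher dimensions.

A line in $[n]^d$ is obtained by fixing all indices but one. A *partial latin hypercube* is a subset that meets each line at most once. Let $c_d$ be the largest constant such that, for every $n$ and every nonnegative array $x$ on $[n]^d$ with line sums at most 1, the array $c_dx$ is a convex combination of partial latin hypercubes. Thus $c_2=1$, and $19/27\le c_3\le5/6$.

We use the following theorem of Alon, Krivelevich, and Sudakov [1]. Suppose that a graph has maximum degree at most $\Delta$, and that each neighborhood spans at most $\Delta^2/f$ edges, where $2\le f\le\Delta^2$. Then its chromatic number is at most $C\Delta/\log f$, for an absolute constant $C$.

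**Theorem 6.** As $d\to\infty$, we have $c_d=\Theta((\log d)/d)$.

**Proof.** For the lower bound it suffices to consider rational $x$, with common denominator $D$. Make $Dx_t$ copies of each point $t$, and join two copies when they lie on a common line. The degrees are at most $\Delta=dD$. Each edge in the neighborhood of a copy of $t$ lies within one of the $d$ lines through $t$, so there are at most $dD^2=\Delta^2/d$ such edges.

The graph therefore has a proper coloring with at most $CdD/\log d$ colors. A uniformly random color class is a partial latin hypercube that contains $t$ with probability at least $x_t\log d/(Cd)$. Deleting points at random makes these probabilities exact.

For the upper bound, let $n=d^3$ and $L=n^{d-1}$. Form $S$ by including each point independently with probability $\rho=d/n$. Put $x_t=1/(2d)$ if $t\in S$ and every line through $t$ has at most $2d$ points of $S$, and put $x_t=0$ otherwise. Then all line sums are at most 1.

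By a Chernoff bound, a point of $S$ receives the value 0 with probability at most $d(e/4)^d$. So $\sum_tx_t$ has mean $(1-o(1))L/2$, and it never exceeds $L$. For large $d$ it is at least $L/4$ with probability at least $1/4$.

We bound the partial latin hypercubes $I\subseteq S$ by the method of Kleitman and Winston [11]. Call two points adjacent if they share a line. There are $L$ lines in each direction, so by convexity any set $U$ with $|U|>2L$ induces average degree at least $d(|U|/L-1)\ge d|U|/(2L)$.

Start with $U=[n]^d$. While $|U|>2L$, remove a point of maximum degree in $U$, breaking ties by a fixed order. If that point belongs to $I$, record it and remove its neighbors as well. Each recorded point multiplies $|U|$ by at most $1-d/(2L)$. The set $F$ of recorded points therefore has size at most $N=\lceil(2L/d)\ln n\rceil$. The final set $U$ is determined by $F$, is disjoint from $F$, and contains $I\setminus F$.

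If $|I|\ge5N$, then $S$ contains $F$ and at least $4N$ points of this final set. For large $d$ we have $eL/d\le N\le dL$, so the probability that such an $I$ exists is at most

$$\sum_{j\le N}\binom{n^d}{j}\rho^j\cdot\binom{2L}{4N}\rho^{4N}\ \le\ \Big(\frac{edL}N\Big)^N\Big(\frac{eL\rho}{2N}\Big)^{4N}\ \le\ d^{2N}d^{-4N}\ <\ \frac14 .$$

Hence some $S$ has $\sum_tx_t\ge L/4$ and contains no partial latin hypercube of size $5N$. It follows that $c_d\le20N/L=O((\log d)/d)$. $\square$

## 7 Future work.

The integrality gap of the weighted relaxation lies between $6/5$ and $27/19$. Theorem 5 shows that randomized rounding of an arbitrary optimal vertex cannot lower the upper bound. It does not limit a sharper analysis of the algorithm in Section 4, or a second rounding phase on the unused lines. It would be particularly interesting to decide whether $c_3\ge3/4$. An algorithmic proof would extend the ratio of local search to arbitrary weights.
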